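# The constraint sets of forward–backward splitting methods with Lipschitz-gradient penalties in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Song studied a forward–backward penalty method in a smooth, 2-uniformly convex Banach space $X$. They require the constraint set $C$ to have a convex penalty with Lipschitz gradient that satisfies a Fenchel conjugate assumption. We prove that such a penalty exists if and only if the support functionals of $C$ are covered by countably many bounded convex sets of martingale cotype 2. A weaker approximation condition characterizes when some Lipschitz-gradient penalty, with parameters in the usual range, yields their ergodic conclusions together with a rate for linear objectives.

If the support functionals span a closed subspace, as they do for bounded or affine $C$, both conditions say that $X$ modulo the lineality space of $C$ is isomorphic to a Hilbert space. When that fails for such a set, every Lipschitz-gradient penalty and every fixed choice of parameters with nonsummable steps produce unbounded iterates on some solvable linear problem.

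**MSC:** 46B03; 46N10; 47J25; 90C25

**Keywords:** Banach space; Forward–backward splitting; Penalty function; Martingale cotype; Kwapień's theorem

## 1 Introduction

Let $X$ be a real, reflexive, strictly convex and smooth Banach space with duality mapping $J$, and let $C\subset X$ be nonempty, closed and convex. Given a maximal monotone operator $A:X\rightrightarrows X^*$, consider the problem

$$0\in A(x)+N_C(x), \tag{1}$$

and denote its solution set by $\mathcal S$. Put $W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$. We always assume that, for some $c>0$,

$$cW(x,y)\ge\|x-y\|^2,\qquad \forall x,y\in X. \tag{2}$$

This is 2-uniform convexity. It holds in $L^r$ for $1<r\le2$ [3].

Attouch, Czarnecki and Peypouquet [2] solved (1) in Hilbert spaces by writing $C$ as the zero set of a convex function $\Psi\ge0$ with Lipschitz gradient. Later Hilbert space developments include [10, 12]. Guan and Song [7] carried this forward–backward splitting (FBS) method over to spaces satisfying (2):

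$$x_{n+1}=(cJ+\lambda_nA)^{-1}\big(cJx_n-\lambda_n\beta_n\nabla\Psi(x_n)\big). \tag{3}$$

Their main results use the Fenchel conjugate assumption, which goes back to [1]:

$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[\Psi^*\Big(\frac p{\beta_n}\Big)-\sigma_C\Big(\frac p{\beta_n}\Big)\Big]<+\infty,\qquad\forall p\in\mathcal R. \tag{4}$$

Here $\sigma_C$ is the support function of $C$, and $\mathcal R$ is the range of $N_C$, that is, the cone of functionals attaining their supremum on $C$.

In a Hilbert space, $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ meets these requirements for every $C$. In a Banach space its gradient need not be Lipschitz. This raises a question that does not seem to have been considered:

> *For which sets $C$ does a penalty with Lipschitz gradient satisfying (4) exist? When none exists, can method (3) still work with a Lipschitz gradient?*

We answer the first question for all $C$ (Theorem 3.1). We answer the second for all $C$, when working is understood to include a rate on linear objectives (Theorem 4.1). If $\mathcal R$ spans a closed subspace, both answers reduce to Hilbert space structure, and mere boundedness of the iterates already forces that structure (Theorem 5.1). For example, in $L^r[0,1]$ with $1<r<2$, the above hypotheses cannot be met for any bounded set or any obstacle constraint. For constraints on Fourier coefficients, they can be met exactly when the frequencies form a $\Lambda(r/(r-1))$-set.

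The closest earlier results concern the whole space. A bump function with Lipschitz derivative forces type 2 [6, Chap. V], and a strongly convex function that is bounded on a ball gives a 2-uniformly convex renorming [5]. Borchard and Wachsmuth [4] use Kwapień's theorem [9] to show that a strongly convex function with Lipschitz gradient exists only on spaces isomorphic to Hilbert spaces.

Our divergence theorem assumes no growth of $\Psi$ and concerns the iterates themselves. For general $C$, moreover, the answer is not Hilbertian: Theorem 6.2 gives a set with a Lipschitz-gradient penalty satisfying (4), but with none that factors through a Hilbert space. The passage from martingales to renormings is Pisier's [11]. Versions for operators and for pairs of sets appear in [16] and [15].

Section 2 fixes the terminology. Section 3 treats assumption (4), Sect. 4 the method itself, and Sect. 5 divergence on linear problems. Section 6 contains two separating examples.

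## 2 Preliminaries

A *penalty* for $C$ is a continuous, convex, Gâteaux differentiable function $\Psi:X\to[0,+\infty)$ with zero set $C$. It is a *Lipschitz penalty* if $\nabla\Psi$ is $L$-Lipschitz for some $L>0$. A *scheme* consists of a penalty and positive sequences $\{\lambda_n\},\{\beta_n\}$. It is a *Lipschitz scheme* if $\Psi$ is a Lipschitz penalty and

$$\sum_n\lambda_n=+\infty,\qquad\sum_n\lambda_n^2<+\infty,\qquad\sup_n\lambda_n\beta_n<\frac2L. \tag{5}$$

The bound stated in [7] is $2c/L$, but the proof of [7, Proposition 3.2] uses $2/L$. The necessity arguments in Theorems 3.1 and 5.1 need neither bound.

For an orbit $\{x_n\}_{n\ge1}$ of (3), write

$$\tau_n=\lambda_n\beta_n,\quad g_n=\nabla\Psi(x_n),\quad\gamma_k=\sum_{n=1}^k\lambda_n,\quad b_k=\sum_{n=1}^k\tau_n,\quad z_k=\frac1{\gamma_k}\sum_{n=1}^k\lambda_nx_n.$$

If $A\equiv-p$, problem (1) is the maximization of $p$ over $C$. It is solvable exactly when $p\in\mathcal R$, and (3) reads

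$$cJx_{n+1}=cJx_n+\lambda_np-\tau_ng_n. \tag{6}$$

**Definition 2.1** The set $C$ is *admissible* if some Lipschitz scheme for $C$ satisfies (4). A scheme is *successful* if the following hold for every starting point.

(a) Whenever $A$ and $A+N_C$ are maximal monotone and $\mathcal S\ne\emptyset$, the sequence $W(x_n,u)$ converges for each $u\in\mathcal S$, and all weak cluster points of $\{z_k\}$ belong to $\mathcal S$.

(b) For each $p\in\mathcal R$, the orbit of (6) satisfies $\langle p,z_k\rangle-\sigma_C(p)=O(1/\gamma_k)$.

Property (a) is the conclusion of [7, Theorems 3.1(i) and 3.2].

If $x\notin C$ and $u$ is its nearest point in $C$, then $p=J(x-u)\in N_C(u)$ and $\langle p,x-u\rangle>0$. Hence

$$C=\{x:\langle p,x\rangle\le\sigma_C(p)\ \ \forall p\in\mathcal R\}. \tag{7}$$

Thus $V=\{v:\langle p,v\rangle=0\ \forall p\in\mathcal R\}$ is the *lineality space* of $C$, the largest subspace with $C+V=C$. By reflexivity, the span of $\mathcal R$ is dense in $V^\perp=(X/V)^*$.

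Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A Banach space has *type 2*, respectively *cotype 2*, if $\mathbb E\|\sum\varepsilon_ih_i\|^2$ is at most, respectively at least, a fixed positive multiple of $\sum\|h_i\|^2$ for all finite families. Kwapień's theorem [9] says that a space with both properties is isomorphic to a Hilbert space. From (2),

$$\|x+h\|^2+\|x-h\|^2\ge2\|x\|^2+\tfrac2c\|h\|^2.$$

This inequality passes to quotients, by choosing representatives of $x+h$ and $x-h$. By induction, all subspaces and quotients of $X$ have cotype 2.

**Lemma 2.1** ([17, Sect. 3.5]) *A continuous convex function $F:X\to\mathbb R$ has an $L$-Lipschitz gradient if and only if*

$$F(x+h)+F(x-h)\le2F(x)+L\|h\|^2,\qquad\forall x,h\in X. \tag{8}$$

*In that case, for all $x,y\in X$ and $p,q\in X^*$,*

$$\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|x-y\|^2, \tag{9}$$

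$$F^*(p+q)+F^*(p-q)\ge2F^*(p)+\frac1L\|q\|^2. \tag{10}$$

In particular, $\|\nabla F\|^2\le2LF$ if $\min F=0$.

A *dyadic martingale* is a finite sequence with $M_0$ constant and $M_i=M_{i-1}+\varepsilon_id_i(\varepsilon_1,\dots,\varepsilon_{i-1})$. A nonempty bounded convex set $D\subset X^*$ has *martingale cotype 2* if there is $K$ such that

$$\sum_i\mathbb E\|M_i-M_{i-1}\|^2\le K$$

for all dyadic martingales with values in $D$.

This holds if $D$ is finite-dimensional, by orthogonality of the increments in a Euclidean norm. It also holds if $F^*$ is bounded above on $D$ for some $F$ as in Lemma 2.1. Indeed, (10) bounds the sum by $2L(\sup_DF^*-F^*(M_0))$, and $F^*\ge-F(0)$.

A seminorm $|\cdot|$ on $X$ is *2-smooth* if

$$|x+h|^2+|x-h|^2\le2|x|^2+2\|h\|^2,\qquad\forall x,h\in X. \tag{11}$$

The last term involves the original norm. Taking $x=0$ shows that $|\cdot|\le\|\cdot\|$. For any seminorm, put $|p|_*=\sup\{\langle p,x\rangle:|x|\le1\}\in[0,+\infty]$.

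**Lemma 2.2** *Let $|\cdot|\le\|\cdot\|$ be a seminorm, $\rho(x)=\inf_{y\in C}|x-y|$ and $\Psi=\frac12\rho^2$.*

(i) *If $g\in\partial\Psi(x)$ and $u\in C$, then $\|g\|\le\rho(x)$ and $\langle g,x-u\rangle\ge\rho(x)^2$.*

(ii) *If $|q|_*<+\infty$, then $\langle q,x\rangle\le\sigma_C(q)+|q|_*\rho(x)$ for all $x$, and $\Psi^*(q)\le\sigma_C(q)+\frac12|q|_*^2$.*

(iii) *If $|\cdot|$ is 2-smooth, then $\Psi$ has a 1-Lipschitz gradient. If $|\cdot|=\|\cdot\|$, then $\Psi$ is Gâteaux differentiable.*

*Proof* The function $\rho$ is convex and 1-Lipschitz, and $\rho(x+t(u-x))\le(1-t)\rho(x)$ for $0\le t\le1$. Taking directional derivatives of $\Psi$ gives (i).

For (ii), take the infimum over $y\in C$ in $\langle q,x\rangle\le\sigma_C(q)+|q|_*|x-y|$, and then use $|q|_*\rho-\frac12\rho^2\le\frac12|q|_*^2$.

Applying (11) at $x-y$ and taking the infimum over $y\in C$ gives (8) with $L=1$. Finally, let $|\cdot|=\|\cdot\|$ and let $u$ be the nearest point to $x$ in $C$. Then $\Psi\le\frac12\|\cdot-u\|^2$ with equality at $x$, so $\partial\Psi(x)=\{J(x-u)\}$. □

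The next estimate is the basic one of [2, 7].

**Lemma 2.3** *Let $\{x_n\}$ satisfy (3), let $v\in A(y)$, and put $\xi_n=\tau_ng_n+\lambda_nv$. Then*

$$\frac c2\big[W(x_{n+1},y)-W(x_n,y)\big]\le\langle\xi_n,y-x_n\rangle+\frac12\|\xi_n\|^2. \tag{12}$$

*Proof* The definition of $W$ and the monotonicity of $A$ give

$$\frac c2\big[W(x_{n+1},y)-W(x_n,y)+W(x_n,x_{n+1})\big]=\langle cJx_n-cJx_{n+1},y-x_{n+1}\rangle\le\langle\xi_n,y-x_{n+1}\rangle.$$

By (2), $\langle\xi_n,x_n-x_{n+1}\rangle\le\frac12\|\xi_n\|^2+\frac c2W(x_n,x_{n+1})$, and (12) follows. □

## 3 The Fenchel conjugate assumption

We first need a form of Pisier's renorming theorem [11, 16]. We include a proof because our sets need not be symmetric or have interior points.

**Proposition 3.1** *If $D_1,D_2,\dots\subset X^*$ have martingale cotype 2, then there is a 2-smooth seminorm such that $\sup_{p\in D_j}|p|_*<+\infty$ for every $j$.*

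*Proof* Consider first a single set $D$, with constant $K$. For $p\in D$, let $\omega(p)\in[0,K]$ be the supremum of $\sum\mathbb E\|M_i-M_{i-1}\|^2$ over dyadic martingales in $D$ starting at $p$. Joining two martingales by an initial step gives

$$2\omega\Big(\frac{p+q}2\Big)\ge\omega(p)+\omega(q)+\frac12\|p-q\|^2.$$

The function $F(x)=\sup_{p\in D}\{\langle p,x\rangle+\omega(p)\}$ is convex and Lipschitz. For $p,q\in D$,

$$\begin{aligned}\langle p,x+h\rangle+\omega(p)+\langle q,x-h\rangle+\omega(q)&\le2F(x)+\langle p-q,h\rangle-\tfrac12\|p-q\|^2\\&\le2F(x)+\tfrac12\|h\|^2.\end{aligned}$$

Hence $G(x)=\frac12(F(x)+F(-x))-F(0)$ is even and convex, has minimum $G(0)=0$, and has a 1-Lipschitz gradient. Fixing $p_0\in D$, we also have

$$\langle p-p_0,x\rangle\le2G(x)+2K,\qquad\forall p\in D,\ x\in X. \tag{13}$$

To pass to a homogeneous function, we use the Amemiya formula from the theory of Orlicz spaces:

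$$\mu(x)=\inf_{t>0}\,t\big(1+G(x/t)^2\big).$$

The expression being minimized is jointly convex and positively homogeneous in $(t,x)$, and even in $x$. So $\mu$ is a seminorm. The choice $t=\|x\|$ gives $\mu(x)\le2\|x\|$.

If $a=G(x/t)>1$, then $G(x/(at))\le1$, and the value at $at$ is at most $2at\le t(1+a^2)$. We may therefore restrict the infimum to those $t$ with $G(x/t)\le1$. Every such $t$ satisfies $t\ge\mu(x)/2$, and (13) yields

$$\langle p-p_0,x\rangle\le(2+2K)\mu(x),\qquad\forall p\in D. \tag{14}$$

Suppose $G(y)\le1$ and $\|w\|\le1$. By (9), $\|\nabla G(y)\|^2\le2$ and

$$0\le G(y\pm w)\le G(y)+\tfrac12\|w\|^2\pm\langle\nabla G(y),w\rangle.$$

Squaring and adding, we get

$$G(y+w)^2+G(y-w)^2\le2G(y)^2+7\|w\|^2. \tag{15}$$

Put $\Delta=\mu(x+h)+\mu(x-h)-2\mu(x)$, where $h\neq0$. If $2\|h\|\le\mu(x)$, apply (15) with $y=x/t$ and $w=h/t$, and take the restricted infimum. This gives $\mu(x)\Delta\le14\|h\|^2$. If $2\|h\|>\mu(x)$, the same bound follows from $\Delta\le4\|h\|$. Consequently,

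$$\mu(x+h)^2+\mu(x-h)^2-2\mu(x)^2=2\mu(x)\Delta+\sum_\pm\big(\mu(x\pm h)-\mu(x)\big)^2\le36\|h\|^2.$$

Thus $\mu/5$ is 2-smooth. So is $|\langle p_0,\cdot\rangle|/(1+\|p_0\|)$.

Construct these two seminorms for every $D_j$, list them all as $|\cdot|_1,|\cdot|_2,\dots$, and set $|x|^2=\sum_i2^{-i}|x|_i^2$. This seminorm is 2-smooth, and (14) gives the required bounds. □

**Theorem 3.1** *The following are equivalent:*

(i) *$C$ is admissible.*

(ii) *$\mathcal R$ is covered by countably many sets of martingale cotype 2.*

(iii) *There is a 2-smooth seminorm with $|p|_*<+\infty$ for all $p\in\mathcal R$.*

*For the seminorm in* (iii), *$\Psi=\frac12\rho^2$ is a Lipschitz penalty that satisfies (4) whenever $\sum\lambda_n/\beta_n<+\infty$.*

*Proof* (i) ⇒ (ii). The sets $D_j=\{q:\|q\|\le j,\ \Psi^*(q)\le j\}$ contain $0$ and have martingale cotype 2. By (4), every $p\in\mathcal R$ has a positive multiple at which $\Psi^*$ is finite. So the sets $jD_j$ cover $\mathcal R$.

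(ii) ⇒ (iii) is Proposition 3.1.

(iii) ⇒ (i). By Lemma 2.2(ii) and (7), the zero set of $\rho$ is $C$. By Lemma 2.2(iii), $\Psi$ is a Lipschitz penalty with $L=1$. The $n$th term of (4) is nonnegative and at most $|p|_*^2\lambda_n/(2\beta_n)$. Take $\lambda_n=1/n$ and $\beta_n=n$. □

## 4 The FBS method beyond the Fenchel conjugate assumption

For the method itself, it is enough to approximate $\mathcal R$ at a common rate instead of covering it. We begin by allowing an additional error term in the argument of [2, 7].

**Proposition 4.1** *Let $|\cdot|$ be a 2-smooth seminorm or the norm of $X$, and let $\Psi=\frac12\rho^2$. Let $\sum\lambda_n=+\infty$, $\sum\lambda_n^2<+\infty$ and $\tau_n\le1$. Suppose that for each $p\in\mathcal R$ there are $K_n,e_n\ge0$ with $\sum\lambda_n(K_n^2/\beta_n+e_n)<+\infty$ such that, for all large $n$,*

$$\langle p,x\rangle-\sigma_C(p)\le K_n\rho(x)+e_n(1+\|x\|),\qquad\forall x\in X. \tag{16}$$

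*Then $\Psi$ is a penalty for $C$ and the scheme is successful.*

*Proof* Since $\liminf e_n=0$, (16) and (7) show that $\rho$ vanishes only on $C$.

Let $v\in A(u)$, $p\in N_C(u)$ and $w=v+p$. Put $a_n=\frac c2W(x_n,u)$ and $\rho_n=\rho(x_n)$. By Lemma 2.2(i),

$$\tfrac12\|\xi_n\|^2\le\tfrac34\tau_n^2\rho_n^2+\tfrac32\lambda_n^2\|v\|^2,$$

and so (12) gives

$$a_{n+1}-a_n\le-\tfrac14\tau_n\rho_n^2+\tfrac32\lambda_n^2\|v\|^2+\lambda_n\langle w,u-x_n\rangle+\lambda_n\langle p,x_n-u\rangle. \tag{17}$$

Since $\sigma_C(p)=\langle p,u\rangle$, (16) gives, for large $n$,

$$\lambda_n\langle p,x_n-u\rangle\le\tfrac18\tau_n\rho_n^2+\frac{2\lambda_nK_n^2}{\beta_n}+\lambda_ne_n(1+\|x_n\|). \tag{18}$$

First take $u\in\mathcal S$ and $w=0$. By (2), $\|x_n\|\le\|u\|+1+a_n$. Hence, for large $n$,

$$a_{n+1}+\tfrac18\tau_n\rho_n^2\le(1+\alpha_n)a_n+\alpha_n$$

with a summable sequence $\alpha_n\ge0$. It follows that $\{a_n\}$ converges, $\{x_n\}$ is bounded, and $\sum\tau_n\rho_n^2<+\infty$.

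Now let $(u,w)$ be any point of the graph of $A+N_C$. Summing (17) and (18) shows that $\gamma_k\langle w,z_k-u\rangle$ is bounded above. Every weak cluster point $z$ of $\{z_k\}$ therefore satisfies $\langle w,u-z\rangle\ge0$. By maximality, $z\in\mathcal S$.

Finally, let $A\equiv-p$ with $p\in N_C(u)$, so that $w=0$. Summing (17) bounds $\gamma_k\langle p,z_k-u\rangle$ from below, and summing (18) bounds it from above. □

**Corollary 4.1** *Every admissible set has a successful Lipschitz scheme. For every $C$, the penalty $\frac12\operatorname{dist}(\cdot,C)^2$ gives a successful, though not necessarily Lipschitz, scheme.*

*Proof* Use the seminorm of Theorem 3.1(iii) in the first case and the norm in the second. Take $K_n=|p|_*$, $e_n=0$, $\lambda_n=1/n$ and $\beta_n=n$. □

Gradients of powers of the distance were used earlier for feasibility problems in Banach spaces [14].

For the converse we use a regret bound of the kind familiar from mirror descent.

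**Proposition 4.2** *For every Lipschitz scheme there is $\kappa>0$ such that, for all $p\in X^*$, every orbit of (6) satisfies*

$$\gamma_k\langle p,y-z_k\rangle\le\frac c2W(x_1,y)+\kappa b_k\Psi(y)+\kappa\|p\|^2,\qquad\forall y\in X,\ k\ge1. \tag{19}$$

*Proof* By (5), there are $\alpha>0$ and $\theta<1$ with $(1+\alpha)\tau_nL\le2\theta$ for all $n$. Then

$$\frac12\|\tau_ng_n-\lambda_np\|^2\le\frac{\theta\tau_n}L\|g_n\|^2+\frac{1+\alpha^{-1}}2\lambda_n^2\|p\|^2.$$

By (9) and $\|\nabla\Psi\|^2\le2L\Psi$,

$$\begin{aligned}\langle g_n,y-x_n\rangle+\frac\theta L\|g_n\|^2&\le\Psi(y)-\frac{\|g_n\|^2+\|g_n-\nabla\Psi(y)\|^2}{2L}+\frac\theta L\|g_n\|^2\\&\le\Psi(y)+\frac{\|g_n\|\,\|\nabla\Psi(y)\|-(1-\theta)\|g_n\|^2}L\\&\le\Big(1+\frac1{2(1-\theta)}\Big)\Psi(y).\end{aligned}$$

Insert these bounds in (12) with $v=-p$, sum over $n\le k$, and use $\sum\lambda_n^2<+\infty$. □

**Theorem 4.1** *The following are equivalent:*

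(i) *$C$ has a successful Lipschitz scheme.*

(ii) *There are a Lipschitz scheme and positive numbers $\eta_k\to0$ such that, for each $p\in\mathcal R$, some orbit of (6) satisfies $\langle p,z_k\rangle\le\sigma_C(p)+O(\eta_k)$.*

(iii) *There are sets $D_j$ of martingale cotype 2 and positive numbers $\delta_j\to0$ with the following property. For each $p\in\mathcal R$ there are $M>0$ and $q_j\in D_j$ such that, for all large $j$,*

$$\|q_j-p\|\le M\delta_j,\qquad\sigma_C(q_j)\le\sigma_C(p)+M\delta_j.$$

*Proof* (i) ⇒ (ii). Take $\eta_k=1/\gamma_k$.

(ii) ⇒ (iii). Put $\delta_k=\eta_k+1/\gamma_k$, $F_k=(\kappa b_k/\gamma_k)\Psi$ and

$$D_k=\{q:\|q\|\le k,\ F_k^*(q)\le k\}.$$

These sets have martingale cotype 2. Let $p\in N_C(u)$. Since $W(x_1,y)\le2\|x_1\|^2+2\|y\|^2$, (19) gives a constant $M$ such that

$$\langle p,y\rangle-F_k(y)-\frac c{\gamma_k}\|y\|^2\le\sigma_C(p)+M\delta_k,\qquad\forall y\in X,\ k\ge1.$$

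The conjugate of a sum of two continuous convex functions is the exact infimal convolution of their conjugates. Hence there is $q_k\in X^*$ with

$$F_k^*(q_k)+\frac{\gamma_k}{4c}\|p-q_k\|^2\le\sigma_C(p)+M\delta_k.$$

Write $t_k=\|p-q_k\|$. Because $F_k$ vanishes on $C$,

$$F_k^*(q_k)\ge\sigma_C(q_k)\ge\sigma_C(p)-\|u\|t_k.$$

It follows that $\sigma_C(q_k)\le\sigma_C(p)+M\delta_k$ and $t_k^2\le4c\delta_k(\|u\|t_k+M\delta_k)$. Thus $t_k=O(\delta_k)$. Both $\|q_k\|$ and $F_k^*(q_k)$ are bounded above, so $q_k\in D_k$ for large $k$.

(iii) ⇒ (i). Passing to a subsequence, assume $\delta_j\le2^{-j}$. Proposition 3.1 gives a 2-smooth seminorm and numbers $k_j$ with $|q|_*\le k_j$ on $D_j$. For $p\in\mathcal R$ and large $j$, Lemma 2.2(ii) applied to $q_j$ gives

$$\langle p,x\rangle-\sigma_C(p)\le k_j\rho(x)+M2^{-j}(1+\|x\|),\qquad\forall x\in X.$$

Divide the positive integers into consecutive blocks of lengths $m_j\ge2^j(1+k_j^2)$. On block $j$, put

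$$\lambda_n=1/m_j,\qquad\beta_n=m_j,\qquad K_n=k_j,\qquad e_n=M2^{-j}.$$

The sequences $\{\lambda_n\}$ and $\{\beta_n\}$ do not depend on $p$. Block $j$ contributes $1$ to $\sum\lambda_n$, at most $2^{-j}$ to $\sum\lambda_n^2$, and at most $(1+M)2^{-j}$ to $\sum\lambda_n(K_n^2/\beta_n+e_n)$. Since $\tau_n=L=1$, (5) holds and Proposition 4.1 applies. □

**Remark 4.1** If $C$ is a cone, neither a rate nor a bound on the steps is needed to obtain (iii). Suppose that $\Psi$ is a Lipschitz penalty, $\sum\lambda_n=+\infty$, and (6) has a bounded orbit for each $p\in\mathcal R$. Then $q_k=\gamma_k^{-1}\sum_{n\le k}\tau_ng_n$ satisfies $\|q_k-p\|=O(1/\gamma_k)$. The sequences $\|g_n\|$ and $\Psi^*(g_n)=\langle g_n,x_n\rangle-\Psi(x_n)$ are bounded. By convexity, for large $k$,

$$q_k\in\frac{b_k}{\gamma_k}\{q:\|q\|\le k,\ \Psi^*(q)\le k\}.$$

In particular $\sigma_C(q_k)$ is finite, and hence zero.

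**Remark 4.2** Proposition 5.1 of [7] proposes to avoid (4) by taking $\beta_n=1$, but it does not hold as stated. Let $X=\mathbb R$, $c=1$, $C=\{0\}$, $\Psi(x)=x^2/2$ and $A\equiv-1$. The constant sequence $x_n=1$ is an orbit, whereas $\mathcal S=\{0\}$.

## 5 The FBS method for linear minimization

**Proposition 5.1** *Suppose that $X/V$ is not isomorphic to a Hilbert space. Let $\Psi$ be any Lipschitz penalty for $C$, and let $\lambda_n,\beta_n>0$ with $\sum\lambda_n=+\infty$. Then there is a linear subspace $Z\subset V^\perp$, meagre in $V^\perp$, such that for every $p\in V^\perp\setminus Z$:*

(i) *every orbit of (6) is unbounded;*

(ii) *if (5) holds, every orbit of (6) satisfies $\limsup_k\langle p,z_k\rangle=+\infty$.*

*Proof* Fix $u\in C$. For $v\in V$ and $0<t<1$ we have $\Psi(u+v/t)=0$, so convexity gives

$$\Psi(x+v)\le(1-t)\Psi\Big(\frac{x-tu}{1-t}\Big).$$

Letting $t\to0$, and arguing likewise with $-v$, we see that $\Psi$ is invariant under translations by $V$.

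Put $G(y)=\Psi(u+y)+\Psi(u-y)$ and $d(y)=\operatorname{dist}(y,V)$. We claim that $d$ is unbounded on $\{G\le1\}$. Otherwise convexity gives $d\le a(1+G)$ on $X$ for some $a$. If $\sum\|h_i\|^2\le1$, repeated use of (8) gives $\mathbb E\,G(\sum\varepsilon_ih_i)\le L$, and hence

$$\mathbb E\,d\Big(\sum\varepsilon_ih_i\Big)\le a(1+L).$$

Choosing representatives of minimal norm, and using homogeneity and Kahane's inequality, we find that $X/V$ has type 2. It also has cotype 2, which contradicts Kwapień's theorem.

By the claim and the invariance of $G$, there are $y_k\in X$ and numbers $t_k$ with

$$\|y_k\|=d(y_k)=1,\qquad t_k\ge(1+b_k)(1+\gamma_k),\qquad\Psi(u\pm t_ky_k)\le1.$$

Define

$$Z=\Big\{p\in V^\perp:\sup_k\sqrt{\gamma_k}\,|\langle p,y_k\rangle|<+\infty\Big\}.$$

The functionals $p\mapsto\sqrt{\gamma_k}\langle p,y_k\rangle$ on $V^\perp$ have norms $\sqrt{\gamma_k}\to+\infty$. By the Banach–Steinhaus theorem, $Z$ is meagre in $V^\perp$.

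(i) Let $p\in V^\perp$ have a bounded orbit. The gradient inequality at $x_n$, tested at $u\pm t_ky_k$, gives

$$t_k|\langle g_n,y_k\rangle|\le1+\langle g_n,x_n-u\rangle\le1+L\|x_n-u\|^2.$$

Summing (6) gives $\gamma_kp=cJx_{k+1}-cJx_1+\sum_{n\le k}\tau_ng_n$. Pair this identity with $y_k$ and use $b_k\le t_k$. We obtain $\gamma_k|\langle p,y_k\rangle|=O(1)$, so $p\in Z$.

(ii) Let $p\in V^\perp$, and suppose that $\langle p,z_k\rangle$ is bounded above along some orbit. For $y=u\pm\sqrt{\gamma_k}\,y_k$, convexity gives $\Psi(y)\le\sqrt{\gamma_k}/t_k\le1/b_k$. Also $W(x_1,y)=O(\gamma_k)$. Dividing (19) by $\gamma_k$, we get

$$\sqrt{\gamma_k}\,|\langle p,y_k\rangle|\le\langle p,z_k-u\rangle+O(1).$$

Again $p\in Z$. □

**Theorem 5.1** *Suppose that the linear span of $\mathcal R$ is closed. The following are equivalent:*

(i) *$X/V$ is isomorphic to a Hilbert space.*

(ii) *$C$ is admissible.*

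(iii) *$C$ has a successful Lipschitz scheme.*

(iv) *There are a Lipschitz penalty and positive sequences $\{\lambda_n\},\{\beta_n\}$ with $\sum\lambda_n=+\infty$ such that (6) has a bounded orbit for each $p\in\mathcal R$.*

*Proof* Assume (i). Choose an equivalent Hilbert norm on $X/V$ that is at most the quotient norm, and pull it back to $X$. The resulting seminorm is 2-smooth by the parallelogram law, and $|p|_*<+\infty$ on $V^\perp$. Theorem 3.1 gives (ii).

Corollary 4.1 gives (ii) ⇒ (iii), and Definition 2.1(a) gives (iii) ⇒ (iv).

If (iv) holds and (i) fails, then $\mathcal R\subset Z$ by Proposition 5.1. Hence $V^\perp=\operatorname{span}\mathcal R\subset Z$, contrary to Baire's theorem. □

**Remark 5.1** If $C$ is bounded, then $\mathcal R=X^*$ and $V=\{0\}$. So, unless $X$ is isomorphic to a Hilbert space, every Lipschitz scheme has unbounded iterates and unbounded averages for a residual set of linear objectives, although each of these problems has a solution. By Corollary 4.1, this failure disappears once the Lipschitz requirement on the gradient is dropped.

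**Corollary 5.1** *Let $1<r<2$ and $1/r+1/s=1$. For each of the following sets, admissibility is equivalent to having a successful Lipschitz scheme.*

(i) *In an infinite-dimensional $L^r$ space, no bounded set and no obstacle set $\{x:x\ge u\}$, $u\in L^r$, is admissible.*

(ii) *A closed affine subspace of $\ell^r$ is admissible if and only if it has finite codimension.*

(iii) *Let $u\in L^r(\mathbb T)$ and $\Lambda=-\Lambda\subset\mathbb Z$. The set $\{x\in L^r(\mathbb T):\hat x(n)=\hat u(n)\ \forall n\in\Lambda\}$ is admissible if and only if $\Lambda$ is a $\Lambda(s)$-set in Rudin's sense [13], that is, the $L^s$ and $L^2$ norms are equivalent on trigonometric polynomials with spectrum in $\Lambda$.*

*Proof* In (i), $\mathcal R$ is $L^s$ or its negative cone, so it spans $L^s$, and Theorem 5.1 applies with $V=\{0\}$.

For an affine subspace, $\mathcal R=V^\perp$, and $X/V$ is isomorphic to a Hilbert space exactly when $V^\perp$ is. Every infinite-dimensional closed subspace of $\ell^s$ contains a copy of $\ell^s$, which gives (ii).

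In (iii), $V^\perp$ consists of the functions in $L^s(\mathbb T)$ with spectrum in $\Lambda$. By the Kadec–Pełczyński theorem [8], a closed subspace of $L^s(\mathbb T)$, $2<s<\infty$, is isomorphic to a Hilbert space if and only if the $L^s$ and $L^2$ norms are equivalent on it. □

## 6 Additional results

We now show that the conditions separate when the span of $\mathcal R$ is not closed.

Write $X=Y\oplus\mathbb R$, with $Y$ a closed hyperplane. For a continuous seminorm $\nu$ on $Y$, put

$$C_\nu=\{(y,t):\nu(y)\le t\},\qquad Q=\{f\in Y^*:f\le\nu\}.$$

For this cone, $\mathcal R=\{a(f,-1):a\ge0,\ f\in Q\}$, and the support function vanishes on $\mathcal R$.

**Lemma 6.1** *Let $C=C_\nu$. If a seminorm on $X$ satisfies $|p|_*<+\infty$ for all $p\in\mathcal R$, then $\nu\le K|\cdot|$ on $Y$ for some $K$.*

*Proof* Every $f\in Q$ is bounded on $\{y\in Y:|y|\le1\}$. The image of this set in the normed space $(Y/\ker\nu,\nu)$ is therefore weakly bounded, and hence bounded. □

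**Theorem 6.1** *If $X$ is not isomorphic to a Hilbert space, then it contains a closed convex cone that has a successful Lipschitz scheme but is not admissible.*

*Proof* By Kwapień's theorem, $Y$ does not have type 2. For each $m$, choose finitely many $h_{m,i}\in Y$ such that $\sum_i\|h_{m,i}\|^2\le1$ and $S_m=\sum_i\varepsilon_ih_{m,i}$ satisfies $\mathbb E\|S_m\|^2\ge m^4$. Let $E_m\subset Y^*$ be a finite symmetric set of unit functionals norming all values of $S_m$. Define

$$\nu(y)=\sup_m\frac1m\max_{f\in E_m}\langle f,y\rangle.$$

Then $\mathbb E\,\nu(S_m)^2\ge m^2$, whereas (11) gives $\mathbb E|S_m|^2\le1$ for every 2-smooth seminorm. By Lemma 6.1 and Theorem 3.1, $C_\nu$ is not admissible.

By reflexivity, $Q$ is the closed convex hull of $\bigcup_mm^{-1}E_m$. Each point of $Q$ thus lies within $1/j$ of the polytope $Q_j=\operatorname{conv}\bigcup_{m\le j}m^{-1}E_m$. The sets

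$$D_j=\{a(f,-1):0\le a\le j,\ f\in Q_j\}\subset\mathcal R$$

are bounded, convex and finite-dimensional. They satisfy Theorem 4.1(iii) with $\delta_j=1/j$. □

**Theorem 6.2** *For $1<r<2$, the space $\ell^r$ contains an admissible cone for which no penalty of the form $\psi\circ T$ satisfies (4). Here $T$ is any bounded linear operator into a Hilbert space, and $\psi$ is any continuous convex function on that space.*

*Proof* Let $1/r+1/s=1$. Split off one coordinate, and regard $Y$ as the $\ell^r$-sum of the spaces $\ell^r_N$, $N=2,4,8,\dots$. Let $H_N$ be the Walsh–Hadamard matrix, which has entries $\pm1$ and orthogonal rows. Its norm is $1$ from $\ell^1_N$ to $\ell^\infty_N$ and $\sqrt N$ on $\ell^2_N$. By the Riesz–Thorin theorem, $U=\bigoplus_NN^{-1/s}H_N$ is a contraction from $Y$ to $\ell^s$. Put $\nu(y)=\|Uy\|_s$.

The inequality $\|a+b\|_s^2+\|a-b\|_s^2\le2\|a\|_s^2+2(s-1)\|b\|_s^2$ of [3] shows that

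$$|(y,t)|^2=\frac12\Big(\frac{\nu(y)^2}{s-1}+t^2\Big)$$

defines a 2-smooth seminorm. Every $p\in\mathcal R$ satisfies $|p|_*<+\infty$, so $C_\nu$ is admissible.

Suppose that a penalty $\Psi=\psi\circ T$ for $C_\nu$ satisfies (4). By continuity of $\psi$, we have $\Psi\le1$ on $\{x:\|Tx\|\le\delta\}$ for some $\delta>0$. Each $p\in\mathcal R$ has a positive multiple at which $\Psi^*$ is finite, so $p$ is bounded on this set. Lemma 6.1 gives $\nu(y)\le K\|Ty\|$ on $Y$.

Let $h_1,\dots,h_N$ be the rows of $H_N$, placed in the block $\ell^r_N$ with unit vectors $e_1,\dots,e_N$. Then $\nu(h_i)=N^{1/r}$, and orthogonality gives

$$N^{1+2/r}\le K^2\sum_i\|Th_i\|^2=K^2N\sum_i\|Te_i\|^2\le K^2\|T\|^2N^2.$$

Since $r<2$, this fails for large $N$. □

## 7 Concluding remarks

In a smooth, 2-uniformly convex Banach space, requiring a Lipschitz gradient for the penalty restricts the constraint set. The Fenchel conjugate assumption can be met exactly when the support functionals are covered by countably many sets of martingale cotype 2. A successful Lipschitz scheme exists exactly when they, together with their support values, can be approximated from such sets at a common rate.

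If $X$ is isomorphic to a Hilbert space, every $C$ has both properties, by Theorem 3.1(iii) and Corollary 4.1. Otherwise the two properties differ, and no bounded set has either.

For cones, and for sets whose support functionals span a closed subspace, boundedness of the orbits on solvable linear problems already implies the existence of a successful Lipschitz scheme. We have not determined whether the common rate in Theorem 4.1(ii) can be dropped for arbitrary $C$.

## References

1. Attouch, H., Czarnecki, M.O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**, 1315–1344 (2010)
2. Attouch, H., Czarnecki, M.O., Peypouquet, J.: Coupling forward–backward with penalty schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim. **21**, 1251–1274 (2011)
3. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
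4. Borchard, N., Wachsmuth, G.: Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686 (2025)
5. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
6. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
7. Guan, W.B., Song, W.: The forward–backward splitting methods for variational inequalities and minimization problems in Banach spaces. J. Inequal. Appl. (2019)
8. Kadec, M.I., Pełczyński, A.: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Stud. Math. **21**, 161–176 (1962)
9. Kwapień, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Stud. Math. **44**, 583–595 (1972)
10. Noun, N., Peypouquet, J.: Forward–backward penalty scheme for constrained convex minimization without inf-compactness. J. Optim. Theory Appl. **158**, 787–795 (2013)
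11. Pisier, G.: Martingales with values in uniformly convex spaces. Isr. J. Math. **20**, 326–350 (1975)
12. Qu, S., Peypouquet, J., Staudigl, M.: Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495 (2026)
13. Rudin, W.: Trigonometric series with gaps. J. Math. Mech. **9**, 203–227 (1960)
14. Schöpfer, F., Schuster, T., Louis, A.K.: An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Probl. **24**, 055008 (2008)
15. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. Adv. Neural Inf. Process. Syst. **24** (2011)
16. Wenzel, J.: Strong martingale type and uniform smoothness. arXiv:math/0407482 (2004)
17. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
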